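# Deterministic Combinatorial Nearest Neighbor Search in $O(D^2\log n)$ Time, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider exact nearest neighbor search among $n$ objects that are accessible only through a comparison oracle. The dataset together with the query is promised to have disorder constant at most a given number $D$. Lifshits and Zhang solved this problem deterministically with query time $O(D^4\log n)$, preprocessing time $O(D^7n\log^2 n)$ and space $O(D^5n+Dn\log n)$.

We give a deterministic algorithm with query time $O(D^2\log n)$, preprocessing time $O(D^3\log D\cdot n\log n)$ and space $O(D^2\log D\cdot n)$. The data structure can be reduced to $O(n)$ words, independently of $D$, by adding $O(D^4\log^2 D)$ to the query time.

For $D$ above an absolute constant and $n\ge D^5$, we prove that $D^2\log n$ is the optimal order of deterministic query time, even with unlimited preprocessing and space. In the same range, if the query may serve only as the reference point of a comparison, the optimal order is $D^2\log D\log n$.

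## 1 Introduction

**The Combinatorial Framework.** Goyal, Lifshits and Schütze [7] proposed a model of similarity search without numerical distances. An algorithm may only ask which of two objects is closer to a third. The triangle inequality is replaced by the *disorder inequality*, which says that ranks obey the triangle inequality up to a factor $D$.

The main theorem of Lifshits and Zhang [9] is that exact nearest neighbors can be found in this model deterministically, in time $O(D^4\log n)$, after near-linear preprocessing. Since $D$ is typically exponential in the intrinsic dimension, its exponent matters. We determine the best possible exponent, along with the logarithmic factors.

**Results.** In all statements $D\ge2$ is given to the algorithm and bounds the disorder constant of $S\cup\{q\}$, where $S$ is the dataset and $q$ is the query. All lower bounds assume that $D$ exceeds an absolute constant and that $n\ge D^5$.

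*Deterministic and exact search.* For every $s\ge1$ we construct a data structure with
$$\text{size } O\big(n+nD^2\log^2D/s\big)\qquad\text{and query time } O\big(D^2(\log n+s)\big).$$
The construction takes time $O(D^3\log D\cdot n\log n)$ and total space $O(D^2\log D\cdot n)$ (Theorems 3.1 and 3.2). The choice $s=\log n$ improves all three bounds of [9]. The choice $s=D^2\log^2D$ gives size $O(n)$.

*A matching lower bound.* Every deterministic algorithm needs $\Omega(D^2\log n)$ comparisons on some query. This holds even if it knows the entire dataset in advance and the comparisons come from a metric (Theorem 4.1).

*Query-centered comparisons.* Our search asks whether $q$ or a stored point is closer to another stored point. The oracle allows this, but the search of [9] is *query-centered*: it uses $q$ only as the reference point. With this restriction our data structure answers queries in time $O(D^2\log D\log n)$. The extra factor is necessary, even for randomized algorithms that never err (Theorem 4.2).

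*Small world design.* Out-degree $\Theta(D^2\log D\log n)$ is sufficient, and in the worst case necessary, for greedy routing to reach the exact nearest neighbor of every query (Theorem 5.1).

**Technical contribution.** We separate two roles that nets play in [9]. A fine net supplies *anchors*, one of which is very close to the query. There are too many anchors to examine. The search examines a much sparser set of *probes*, which hits a ball around each anchor.

Hitting all these balls costs a factor $\log D$ at every scale. To avoid paying it, we choose probes in rounds and let the search stop at the first probe that is verifiably close to $q$. A point whose anchor is served in a late round gains weight, and is favored at later scales. Every possible nearest neighbor then waits only $O(\log n)$ rounds over all scales together.

The lower bounds embed a hard set cover instance at many scales of a binary tree.

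### 1.1 Comparisons with related work

**Search under the disorder inequality.** To our knowledge, the bounds of [9] are the best previous deterministic ones. We reuse the greedy nets and the packing argument of that paper. It leaves linear space open, which was known for bounded expansion rate [1] and bounded doubling dimension [4].

The randomized algorithm Ranwalk [7] never errs, uses quadratic space, and has expected query time $O(D\log n\log\log n+D^2)$. Two of our ideas come from it: sampling from shrinking neighborhoods, and checking the position of $q$ in the list of a data point. Together with Ranwalk, Theorem 4.1 shows that randomization helps.

Tschopp and Diggavi [11], and later with Delgosha and Mohajer [12], gave a randomized hierarchy that succeeds with high probability. Up to doubly logarithmic factors, it asks $O(D^3\log^2n)$ questions per query and $n$ times as many in preprocessing. Comparison trees [8] are also randomized, and are analyzed under expansion conditions.

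**Lower bounds.** The closest earlier result is the bound $\Omega(D\log(n/D^2)+D^2)$ for zero-error algorithms [11]. It contains $D^2$ as an additive term. In our bounds $D^2$ multiplies $\log n$.

**Borrowed tools.** We use linear-time selection [2] and the method of conditional expectations with pessimistic estimators [5, 10]. Our weights are a form of iterative reweighting, as in [3]. The set system in Section 4 is the standard integrality gap example for set cover [13]. Section 5 uses the greedy set cover algorithm [6].

## 2 The Combinatorial Framework

Let $|S|=n$ and $q\notin S$. Given $x,y,y'\in S\cup\{q\}$, the oracle reports which of $y,y'$ is closer to the reference point $x$. There are no ties, and $q$ is unavailable during preprocessing. We use a RAM with $O(\log n)$-bit words and unit-cost oracle calls. Logarithms are binary.

Sort $S\cup\{q\}$ by closeness to $x$, with $x$ first. Let $\mathrm{rank}_x(y)$ be the number of points preceding $y$, and put
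$$\delta(x,y)=\min\{\mathrm{rank}_x(y),\mathrm{rank}_y(x)\}.$$
The four disorder inequalities of [9] together say that
$$\mathrm{rank}_x(y)\le D\big(\delta(x,z)+\delta(z,y)\big)\qquad\text{for all }x,y,z\in S\cup\{q\}.\tag{2.1}$$
We call $q$ *admissible* if (2.1) holds, and we assume that $S$ has at least one admissible query. The nearest neighbor of $q$ is denoted by $x^*$.

For $x\in S$, the ball $B(x,r)$ consists of the $\min(r,n)$ points of $S$ closest to $x$, including $x$. It does not depend on $q$, and each of its points $y$ satisfies $\delta(x,y)\le r$.

In all upper bounds we replace $D$ by the power of two in $(D,2D]$. Then for integers $a,b\ge1$,
$$\delta(x,z)\le a,\quad\delta(z,y)\le b\quad\Longrightarrow\quad\mathrm{rank}_x(y)<D(a+b).\tag{2.2}$$
If $x,y\in S$, the conclusion implies $y\in B(x,D(a+b))$.

### 2.1 Nets and balls

For a power of two $r\ge1$, define a net $Z_r$ by scanning $S$. Each point $z$ that is still uncovered becomes a center and covers all uncovered points of $B(z,r)$. Let $\pi_r(x)$ be the center that covers $x$. In particular $\pi_1(x)=x$. *Level $r$* consists of $Z_r$, the map $\pi_r$, and the sets $B(z,2Dr)$ for $z\in Z_r$. Levels with $r\ge n$ are trivial.

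**Lemma 2.1.** *(Properties of nets) Let $r\le n$ and $x\in S$.*

1. *$|Z_r|\le 2Dn/r$, and $|Z_r\cap B(x,R)|\le4D^2R/r$ for every $R\ge r$.*
2. *Given level $r$, the ball $B(x,r)$ can be computed in time $O(Dr)$.*
3. *Level $r$ has size $O(D^2n)$ and can be computed from level $2Dr$ in time $O(D^3n)$.*

*Proof.* 1. Both bounds are trivial for $r\le2D$. Otherwise the balls $B(z,r/(2D))$, $z\in Z_r$, are disjoint: if two of them met, (2.2) would put the later center in the $r$-ball of the earlier one. For $z\in B(x,R)$, these balls lie in $B(x,2DR)$ by (2.2). Counting points gives both bounds.

2. By (2.2), $B(x,r)\subseteq B(\pi_r(x),2Dr)$. Apply linear-time selection [2] to this stored set.

3. For each center $z$, compute $B(z,2Dr)$ in time $O(D^2r)$ by part 2, and select $B(z,r)$ from it. There are at most $2Dn/r$ centers. ∎

## 3 Nearest Neighbor Search in the Combinatorial Framework

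Round $s$ up to a power of two. If $n\le8D^2s$, we answer queries by scanning $S$. Otherwise let $\rho_0$ be the least power of two with $8D^2\rho_0\ge n$, so that $s<\rho_0<n/(4D^2)$. The *scales* are $\rho=\rho_0,\rho_0/2,\dots,s$. There are at most $\log n$ of them. Put
$$L=64D^2,\qquad K=64D^6.$$

### 3.1 Data Structures

The following objects are defined at each scale $\rho$.

**Anchors.** Let $r=\max\{1,\rho/(2D)\}$. The anchors are $A_\rho=Z_r$, and the anchor of $x\in S$ is $a_\rho(x)=\pi_r(x)$.

**Probes.** Preprocessing assigns to each anchor $z$ a probe $c_\rho(z)\in B(z,\rho)$ and a round number $\tau_\rho(z)\ge1$. The *marker* of a probe $c$ is the point of $B(c,2D\rho)$ farthest from $c$.

**States and windows.** The set of states $Y_{\rho_0}$ consists of one arbitrary point. After that, $Y_{\rho/2}=c_\rho(A_\rho)$. The window of a state $y\in Y_\rho$ is $W_\rho(y)=B(y,8D^2\rho)$.

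**Navigation lists.** For $y\in Y_\rho$, take the anchors $z$ for which both $z$ and $c_\rho(z)$ lie in $W_\rho(y)$. Write down their probes in nondecreasing order of $\tau_\rho(z)$, keeping only the first occurrence of each probe. This is the list $\mathcal N_\rho(y)$.

**Cells.** At the last scale, the cell of a probe $c$ is $\{x\in S:c_s(a_s(x))=c\}$. The cells partition $S$.

Only the lists, markers and cells are kept. Each list entry points to a record holding the probe, its marker, and either its list at the next scale or its cell.

### 3.2 Algorithms

We omit the subscript $\rho$ when the scale is fixed. A set $P\subseteq S$ *serves* an anchor $z$ if $P\cap B(z,\rho)\ne\emptyset$ and $|P\cap W(y)|\le L$ for every window $W(y)$ containing $z$.

**Preprocessing Algorithm.** Each $x\in S$ has an integer weight $w(x)$, initially $1$. The weight of a set is the sum of the weights of its members. For $\rho=\rho_0,\dots,s$, do the following.

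1. Using Lemma 2.1, compute the anchors, their balls $B(z,\rho)$, and the windows. For each point, record the windows containing it.
2. Give each anchor the weight
$$\omega(z)=\Big\lceil \frac{w(S)}{|A|}+w\big(a^{-1}(z)\big)+\frac1{K^2}\sum_{y:\,z\in W(y)}w\big(W(y)\big)\Big\rceil .$$
3. Set $U_1=A$. In round $j=1,2,\dots$, while $U_j\neq\emptyset$, use Lemma 3.2 to find a set $P_j$ that serves at least three quarters of the $\omega$-weight of $U_j$. Each served $z\in U_j$ receives $\tau(z)=j$ and a probe $c(z)\in P_j\cap B(z,\rho)$. The remaining anchors form $U_{j+1}$.
4. Build the lists and markers, and at the last scale the cells.
5. Let $\lambda_\rho(y)$ be the largest round number of an anchor in $W(y)$, or $0$ if there is none. Multiply each $w(x)$ by $2^{t_\rho(x)}$, where
$$t_\rho(x)=\max\Big(\{\tau(a(x))\}\cup\{\lambda(y)-2\log K:\ x\in W(y)\}\Big).$$

The three terms of $\omega$ control, respectively, the cost of preprocessing, of the search, and of the query-centered search.

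**Nearest Neighbor Search.** A probe $c$ *passes* at scale $\rho$ if $q$ is closer to $c$ than the marker of $c$ is. This takes one comparison. Since $2D\rho\le n$, it is equivalent to $\mathrm{rank}_c(q)<2D\rho$.

Start at the state $y\in Y_{\rho_0}$. At each scale $\rho>s$, read $\mathcal N_\rho(y)$ until an entry passes, and make that entry the new $y$. At scale $s$, test all entries of $\mathcal N_s(y)$ and scan the cells of those that pass. Return the scanned point closest to $q$.

**Query-Centered Search.** Use $s=1$. At every scale, replace $y$ by the entry of $\mathcal N_\rho(y)$ closest to $q$. Return the final $y$.

### 3.3 Analysis

**Lemma 3.1.** *(Properties of data structures) At each scale, $|A_\rho|\le4D^2n/\rho$. Every ball $B(y,8D^2\rho)$ contains at most $K$ anchors, and every point lies in at most $K$ windows.*

*Proof.* Lemma 2.1 gives the first bound, and also
$$|A_\rho\cap B(x,R)|\le 8D^3R/\rho\qquad\text{for }R\ge\rho.$$
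For $R=8D^2\rho$ this is $64D^5\le K$.

At scale $\rho_0$ there is only one window. At a later scale, suppose that $x\in W_\rho(y)$ and $y=c_{2\rho}(z)$. Then $\delta(x,y)\le8D^2\rho$ and $\delta(y,z)\le2\rho$, so $z\in A_{2\rho}\cap B(x,9D^3\rho)$. There are at most $36D^6\le K$ such $z$. ∎

**Lemma 3.2.** *(One round) Let $U\subseteq A_\rho$ be nonempty, with positive integer weights $\omega$ bounded by $n^{O(1)}$. One can deterministically find a set $P$ with $|P|\le8n/\rho$ such that the anchors of $U$ not served by $P$ have weight at most $\omega(U)/4$. After $O(D^2n)$ preparation per scale, this takes time*
$$O\big(\rho|U|+D^2\rho\min\{|Y|,K|U|\}\big).$$

*Proof.* The *active sets* are the balls $B(z,\rho)$ for $z\in U$ and the windows that meet $U$. By Lemma 3.1, their total size is within the stated time bound. Define
$$\Phi(P)=\frac{\rho|P|}{32n}\,\omega(U)+\sum_{z\in U}\omega(z)\,\mathbf 1[P\cap B(z,\rho)=\emptyset]+\sum_{y\in Y}\omega(U\cap W(y))\,\mathbf 1[\,|P\cap W(y)|>L\,].$$
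The two sums together bound the unserved weight. It therefore suffices to achieve $\Phi(P)\le\omega(U)/4$.

First suppose that each point in the union of the active sets enters $P$ independently with probability $p=\min\{1,4/\rho\}$. A ball is missed with probability at most $e^{-4}$. For a window $W$ we have $\mathbb E\,2^{|P\cap W|}\le(1+p)^{|W|}\le e^{32D^2}$, so $\Pr[|P\cap W|>L]\le2^{-17D^2}$. The coefficients in the last sum add up to at most $K\omega(U)$. Hence
$$\mathbb E\,\Phi\le\big(1/8+e^{-4}+K2^{-17D^2}\big)\,\omega(U)\le0.15\,\omega(U).$$

To derandomize with short numbers, put $\varepsilon=1/(100Kn)$ and let $\lceil\cdot\rceil_\varepsilon$ round up to a multiple of $\varepsilon$. For $1\le i\le n$ and $0\le l\le L$, tabulate
$$h(i)=\lceil(1-p)h(i-1)\rceil_\varepsilon,\qquad g(i,l)=\lceil p\,g(i-1,l-1)+(1-p)\,g(i-1,l)\rceil_\varepsilon.$$
The boundary values are $h(0)=1$, $g(0,l)=0$ for $l\ge0$, and $g(i,l)=1$ for $l<0$. This takes time $O(D^2n)$. By induction, $h(i)$ and $g(i,l)$ exceed $(1-p)^i$ and $\Pr[\mathrm{Bin}(i,p)>l]$, respectively, by at most $i\varepsilon$.

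Decide the points one at a time, and maintain an estimate of $\Phi$ as follows.

- Each undecided point contributes $p$ to $|P|$.
- For a ball with $i$ undecided points, replace its indicator by $0$ if it is already hit, and by $h(i)$ otherwise.
- For a window with $i$ undecided and $l$ chosen points, replace its indicator by $g(i,L-l)$.

Initially the estimate is at most $(0.15+(K+1)n\varepsilon)\,\omega(U)<\omega(U)/4$. Since we round upward, the current estimate is at least the $p$-weighted average of the two possible next estimates. We choose the smaller one. At the end the estimate equals $\Phi(P)$.

Deciding a point takes time proportional to the number of active sets containing it. All quantities have polynomially bounded numerators and a common polynomially bounded denominator, so they fit in $O(1)$ words. ∎

**Lemma 3.3.** *(Total waiting time) At each scale, $|U_j|\le4^{2-j}|A|$. At all times $w(S)\le n^5$. Consequently, every $x\in S$ satisfies*
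$$\sum_\rho t_\rho(x)\le5\log n.$$

*Proof.* Fix a scale, and let $w$ denote the weights before step 5. Each of the three terms of $\omega(z)$ sums over $z$ to at most $w(S)$. For the third term this uses both local bounds of Lemma 3.1. Rounding adds at most $|A|\le w(S)$.

Thus $\omega(A)\le4w(S)$, and $\omega(U_j)\le4^{2-j}w(S)$. Since $\omega(z)\ge w(S)/|A|$, the bound on $|U_j|$ follows. The total weight after step 5 is
$$\begin{aligned}
\sum_xw(x)2^{t(x)}&\le\sum_xw(x)\Big(2^{\tau(a(x))}+K^{-2}\sum_{y:\,x\in W(y)}\ \sum_{z\in A\cap W(y)}2^{\tau(z)}\Big)\\
&\le\sum_{z\in A}\omega(z)2^{\tau(z)}\le\sum_{j\ge1}2^j\,4^{2-j}\,w(S)=16\,w(S).
\end{aligned}$$
The initial total is $n$, and there are at most $\log n$ scales. So the total never exceeds $n^5$, which also keeps $\omega$ polynomially bounded. Finally, the last weight of $x$ is $2^{\sum_\rho t_\rho(x)}$. ∎

**Theorem 3.1.** *(Preprocessing Analysis) Suppose that $S$ has an admissible query for the given $D$.*

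1. *The data structure has size $O(n+nD^2\log^2D/s)$.*
2. *Preprocessing takes time $O(D^3\log D\cdot n\log n)$.*
3. *Preprocessing uses space $O(D^2\log D\cdot n)$, including its output.*

*Proof.* By Lemmas 3.1 and 3.3, $K|U_j|\le 4^{-j}D^{O(1)}n/\rho$. Hence all rounds after the first $O(\log D)$ contribute only $O(n/\rho)$ to $\sum_jK|U_j|$.

Round $j$ creates at most $\min\{8n/\rho,|U_j|\}$ probes. It follows that at every scale
$$|Y_\rho|=O\Big(\frac{n\log D}{\rho}\Big),\qquad\sum_j\min\{|Y_\rho|,K|U_j|\}=O\Big(\frac{n\log^2D}{\rho}\Big).\tag{3.1}$$

If round $j$ contributes to $\mathcal N(y)$, then $P_j$ serves an anchor in $W(y)$, and so $|P_j\cap W(y)|\le L$. Therefore
$$\text{each round contributes at most $L$ entries to each list.}\tag{3.2}$$

1. Round $j$ contributes to at most $\min\{|Y|,K|U_j|\}$ lists. By (3.1) and (3.2), the lists and records of scale $\rho$ have total size $O(nD^2\log^2D/\rho)$. Sum over $\rho\ge s$, and add $O(n)$ for the cells.

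2. The net levels are built in decreasing order, in total time $O(D^3n\log n)$. At each scale the other costs are as follows.

   - The windows take $|Y|\cdot O(D^3\rho)=O(D^3\log D\cdot n)$.
   - The anchor balls take $|A|\cdot O(D\rho)=O(D^3n)$.
   - The markers take $|Y_{\rho/2}|\cdot O(D^2\rho)=O(D^2\log D\cdot n)$.
   - The rounds take $O(D^2\log^2D\cdot n)$, by Lemma 3.2 and (3.1).

   To build the lists, go through the anchors in round order and append each probe to the list of every window containing its anchor. Then filter each list using a marking array. This step and the weight computations are linear in $n$ plus the total size of the windows, which is $O(D^2\log D\cdot n)$.

3. At scale $\rho$ we need only the levels from $\max\{1,\rho/(2D)\}$ to $8D^2\rho$. There are $O(\log D)$ of them, each of size $O(D^2n)$. The current windows, balls and tables occupy $O(D^2\log D\cdot n)$.

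   Each list lies within its window, so the lists of scale $\rho$ also have total size at most $8D^2\rho n$. Use this bound for $\rho\le\log D$ and the bound from part 1 for larger $\rho$. The sum is $O(D^2\log D\cdot n)$. ∎

**Theorem 3.2.** *(Search Analysis) For every admissible query, both searches return the exact nearest neighbor. The first takes time $O(D^2(\log n+s))$. The query-centered search takes time $O(D^2\log D\log n)$.*

*Proof.* We show that the state $y$ at scale $\rho$ satisfies
$$\{v\in S:\delta(q,v)\le2D\rho\}\subseteq B(y,8D^2\rho).\tag{3.3}$$
At scale $\rho_0$ the right side is $S$.

Assume (3.3), and put $z=a_\rho(x^*)$. If $\rho\le2D$ then $z=x^*$. Otherwise (2.2) gives $\mathrm{rank}_q(z)<D(1+\rho/(2D))\le\rho$. In both cases $\delta(q,z)\le\rho$. Applying (2.2) again,
$$\mathrm{rank}_q(v)<2D\rho\quad\text{and}\quad\mathrm{rank}_v(q)<2D\rho\qquad\text{for all }v\in B(z,\rho).\tag{3.4}$$
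Thus $z$ and $c^*=c_\rho(z)$ lie in $W_\rho(y)$. So $c^*$ occurs in $\mathcal N_\rho(y)$, and it passes.

The next state $y'$ either passes or, in the query-centered search, is at least as close to $q$ as $c^*$. In both cases $\delta(y',q)\le2D\rho$. By (2.2), every $v\in S$ with $\delta(q,v)\le D\rho$ lies in $B(y',3D^2\rho)$. This proves (3.3) at scale $\rho/2$.

*The first search.* By (3.2), at a scale $\rho>s$ it reads at most $L\tau_\rho(z)\le Lt_\rho(x^*)$ entries. By Lemma 3.3 this totals at most $5L\log n$.

At scale $s$ the list has at most $8D^2s$ entries. The point $x^*$ lies in the cell of $c^*$, so the answer is correct. If $x$ lies in the cell of a passing probe $c$, then (2.2) through $a_s(x)$ gives $\delta(x,c)\le2Ds$. A second application gives $\mathrm{rank}_q(x)<4D^2s$. The cells are disjoint, so fewer than $4D^2s$ points are scanned.

*The query-centered search.* At scale $1$ we have $c^*=x^*$, so the answer is correct. By (3.3), $x^*\in W_\rho(y)$ at every scale. Hence
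$$|\mathcal N_\rho(y)|\le L\lambda_\rho(y)\le L\big(t_\rho(x^*)+2\log K\big).$$
The sum over all scales is at most $L(5+2\log K)\log n$. ∎

## 4 Lower Bounds

In this section $D$ exceeds a sufficiently large absolute constant and $n\ge D^5$. Let $m$ be the largest even integer with $24\cdot2^{3m}\le D$. Put
$$k=2^m,\qquad E=2k^3.$$
Then $12E\le D$, $E=\Theta(D)$, $m=\Theta(\log D)$ and $m\le\sqrt k$. Let $N$ be the largest power of two not exceeding $n$. Note that $N\ge E^5$.

### 4.1 The dataset

Start with the points $0,\dots,N-1$. A *block* is a dyadic interval of these points. Let $u(a,a')$ be the size of the smallest block containing $a$ and $a'$. It satisfies $u(a,a')\le\max\{u(a,a''),u(a'',a')\}$.

Define
$$N_0=N,\qquad M_j=N_j/E^2,\qquad N_{j+1}=M_j/k^2.$$
Let $J$ be the first index with $M_J<\sqrt N$. The indices $j=0,\dots,J-1$ are called *bands*. Since $M_0\ge N^{3/5}$ and $E^2k^2\le E^3$, we have $E^{3J}>N^{1/10}$. Also $N_J\ge\sqrt N/k^2\ge2$, which implies $k^J\le N$. Therefore
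$$(\log N)/120\le mJ\le\log N.\tag{4.1}$$

In band $j$, blocks of size $N_{j+1}$, $kN_{j+1}$ and $k^2N_{j+1}=M_j$ are called *tiles*, *units* and *chambers*, respectively. Label the $k$ tiles of each unit by nonzero vectors of $\mathbb F_2^m$, using every nonzero vector at least once. In each band, a point has the label of its tile.

Two points are *stretched* in band $j$ if they lie in the same chamber but in different units, and their labels have inner product $0$. This can happen in at most one band. For distinct points put
$$d(a,a')=\begin{cases}M_j&\text{if they are stretched in band }j,\\ u(a,a')&\text{otherwise.}\end{cases}$$
Call a block *plain* if its size is not strictly between $kN_{j+1}$ and $M_j$ for any band $j$. Blocks with size in some $[M_j,N_j]$, or at most $N_J$, are plain. We use three properties.

- **(P1)** $u\le d\le ku$.
- **(P2)** Distinct points of a plain block $Q$ satisfy $d\le|Q|$.
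- **(P3)** For every block $Q$ and every $a\in Q$, at least half of the points $a'\in Q$ satisfy $a'=a$ or $d(a,a')\le|Q|$.

The first two follow directly from the definition. By (P2), property (P3) needs proof only when $Q$ is a union of units inside a chamber. The unit of $a$ is plain. In every other unit, at least $k/2$ tiles have a label whose inner product with the label of $a$ is $1$, and their points are not stretched from $a$.

To reach $n$ points, give $n-N$ of the points $a$ a *twin* $a^+$. Set $d(a,a^+)=1$, and give $a^+$ the same $d$-value as $a$ to every other object, including the query. This is the dataset $S$.

A query is specified by a function $F:\{0,\dots,N-1\}\to\{1,\dots,N\}$, with $d(q,a)=F(a)$. The oracle uses the distances
$$N+d(v,v')+\eta(v,v').$$
The offsets $\eta\in(0,1)$ are symmetric, distinct for distinct pairs, and independent of $F$. We take $\eta(q,\cdot)$ increasing in the order $0,0^+,1,1^+,\dots$. All distances lie between $N+1$ and $2N+1$, so they form a metric without ties.

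### 4.2 The queries

Let $\mathcal R_j$ be the set of powers of two in $[M_j/\sqrt k,\,M_j]$. Sets in the following definition do not contain twins.

**Definition 4.1.** *(Scenario) A scenario consists of blocks $X_0\supset\dots\supset X_J$ with $|X_j|=N_j$, a target $x\in X_J$, and the following data for each band $j$.*

- *A set $H_j$ of size $M_j$ and a block $V_j$ of size $EN_{j+1}=2kM_j$, with $X_{j+1}\subset H_j\subset V_j\subset X_j$.*
- *A set $T_j\subseteq X_j\setminus H_j$ of at most $M_j/2$ marked points. Each $c\in T_j$ has a radius $\rho(c)\in\mathcal R_j$ such that $u(x,c)\le E^2\rho(c)$, and $d(a,c)\ge\rho(c)$ for all $a\in H_j$.*

A scenario defines a query as follows. List $X_J$ first. Then, for $j=J-1,\dots,0$, list $H_j\setminus X_{j+1}$, then $V_j\setminus H_j$, then $X_j\setminus V_j$. Sort each of these parts by $u(x,\cdot)$, breaking ties numerically. Let $\mathrm{pos}(a)\in\{1,\dots,N\}$ be the position of $a$ in the list. Put
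$$F(a)=\begin{cases}E\rho(a)&\text{if $a$ is marked},\\ \mathrm{pos}(a)&\text{otherwise.}\end{cases}$$

For $c\in T_j$, both $F(c)$ and $\mathrm{pos}(c)$ lie in $(M_j,N_j]$. Consequently
$$\{F\le N_j\}=X_j,\qquad\{F\le M_j\}=H_j.\tag{4.2}$$
A block containing $x$ is an initial segment of the list if its size is at most $N_J$ or lies in some $[\,|V_j|,N_j]$. Hence
$$u(x,a)/2<\mathrm{pos}(a)\le u(x,a)\qquad\text{for }a\in X_J\text{ and for }a\in X_j\setminus V_j.\tag{4.3}$$

**Lemma 4.1.** *(Scenarios are admissible) The query of any scenario satisfies (2.1) with constant $12E$. Its nearest neighbor is the target $x$.*

*Proof.* The second claim holds because $F$ takes the value $1$ only at $x$, and the offsets favor $x$ over its twin. For the first, we show that $d$ satisfies a relaxed triangle inequality and is proportional to rank.

*Step 1: each $a$ lies in a plain block that contains $x$ and has size at most $EF(a)$.* If $a$ is marked, take the block of size $E^2\rho(a)$ containing $x$. If $a\in V_j\setminus X_{j+1}$ is unmarked, take $V_j$. In the remaining case take the smallest block containing $x$ and $a$, and use (4.3).

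These blocks are nested. By (P2), for $a\neq a'$,
$$u(x,a)\le EF(a),\qquad d(a,a')\le E\max\{F(a),F(a')\}.$$

*Step 2: $F(a')\le E\max\{F(a),d(a,a')\}$ for $a\ne a'$.* There are three cases, and the first two use (4.2).

- Let $a'\in T_j$. If $a\in H_j$ then $d(a,a')\ge\rho(a')$. Otherwise $F(a)>M_j\ge\rho(a')$.
- Let $a'\in V_j\setminus X_{j+1}$ be unmarked, so that $F(a')\le EN_{j+1}$. If $a\in X_{j+1}$ then $d(a,a')>N_{j+1}$. Otherwise $F(a)>N_{j+1}$.
- In the remaining case, (4.3) and Step 1 give $F(a')\le u(x,a')\le\max\{EF(a),d(a,a')\}$.

Steps 1 and 2, together with (P1), show that
$$d(v,v')\le E\max\{d(v,v''),d(v'',v')\}\tag{4.4}$$
for distinct $v,v',v''\in S\cup\{q\}$. A triple containing a point and its twin has $d$-values $1,t,t$, so it satisfies (4.4) as well.

*Step 3: if $d(v,v')=t$, then $t/4\le\mathrm{rank}_v(v')\le3t$.* The lower bound is trivial for $t=1$.

Suppose $v\in S$. By (P1), at most $2t$ other objects, counting twins and $q$, have $d$-value at most $t$ from $v$. For $t\ge2$, apply (P3) to the largest block of size less than $t$ that contains $v$ (or its original, if $v$ is a twin). This block has size at least $t/2$, so at least $t/4$ objects precede $v'$.

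Suppose $v=q$. For an integer $1\le i\le N$, the sets $\{F\le i\}$ and $\{\mathrm{pos}\le i\}$ can differ only if $M_j<i\le N_j$ for some band $j$, and then only in points of $T_j$. Since $|T_j|\le M_j/2$, we get $i/2\le|\{F\le i\}|\le3i/2$. Allowing for twins, $1+(t-1)/2\le\mathrm{rank}_q(v')\le3t$.

By (4.4) and Step 3, $\mathrm{rank}_v(v')\le12E\max\{\delta(v,v''),\delta(v'',v')\}$ for distinct objects. Step 3 also gives $\mathrm{rank}_v(v')\le12\,\delta(v,v')$, which covers triples with a repeated object. ∎

Given a set $T$ of points with radii, define the *density* of a block $Q$ by
$$\mu(Q)=\frac1{|Q|}\sum_{c\in T\cap Q}\rho(c).$$

**Lemma 4.2.** *(Hiding the target) Let the points of $T$ have radii in $\mathcal R_j$. Let $W$ be a block with $|W|\ge2kM_j$ and $\mu(W)\le m/4$. Then there are a tile $X$ of band $j$, a set $H$ of size $M_j$ and a block $V$ of size $2kM_j$ such that*
$$X\subset H\subset V\subseteq W,\qquad H\cap T=\emptyset,\qquad d(a,c)\ge\rho(c)\ \text{ for all }a\in H,\ c\in T.$$

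*Proof.* By averaging, some block $V\subseteq W$ of size $2kM_j$ has $\mu(V)\le m/4$. It is a union of chambers and contains $2k^2$ units.

Say that $c\in T$ *guards* the units in the block of size $\rho(c)$ containing $c$. These units lie in the chamber of $c$. A unit of $V$ has $\mu(V)$ guards on average, so at most $k^2/2$ units of $V$ have $m$ or more guards. Moreover,
$$|T\cap V|\le\frac{(m/4)\,|V|}{M_j/\sqrt k}=\frac{mk^{3/2}}2\le\frac{k^2}2.$$
We can therefore choose $k^2$ units of $V$ that contain no point of $T$ and have fewer than $m$ guards each.

Fewer than $m$ homogeneous linear equations over $\mathbb F_2^m$ have a nonzero solution. So each chosen unit contains a tile whose label is orthogonal to the labels of all its guards. Let $H$ be the union of one such tile from each chosen unit, and let $X$ be one of these tiles.

Take $a\in H$ and $c\in T$. If $c$ guards the unit of $a$, the pair is stretched and $d(a,c)=M_j\ge\rho(c)$. Otherwise $d(a,c)\ge u(a,c)>\rho(c)$. ∎

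### 4.3 Analysis

A comparison *touches* a point if it involves $q$ and either that point or its twin. Each comparison touches at most two points. Its answer is determined by their $F$-values.

**Theorem 4.1.** *(Deterministic search) Let $D$ be sufficiently large and $n\ge D^5$. Every deterministic algorithm that answers all admissible queries on $S$ correctly makes $\Omega(D^2\log n)$ comparisons on one of them, regardless of preprocessing and space.*

*Proof.* An adversary builds a scenario band by band, and reveals $F$ at every touched point. At the start of band $j$, the block $X_j$ and the data of all earlier bands are fixed, and no point of $X_j$ has been touched. This determines $F$ outside $X_j$, because for $a\notin X_j$ the value $u(x,a)$ is the same for all $x\in X_j$.

Band $j$ has phases $i=0,\dots,m/2-1$, each lasting $E^2/4$ comparisons. During phase $i$ the adversary holds nested blocks $X_j=W_0\supset\dots\supset W_i$, with $|W_l|=N_j/2^l$.

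When a point $c\in X_j$ is first touched, the adversary adds it to $T_j$. Its radius is $|W_l|/E^2=M_j/2^l$, where $l\le i$ is the largest index with $c\in W_l$. At most $E^2/2$ points are marked in a phase, so $\mu(W_i)$ grows by at most $1/2$. At the end of the phase, the adversary takes $W_{i+1}$ to be a half of $W_i$ with $\mu(W_{i+1})\le\mu(W_i)$.

After the last phase, $\mu(W_{m/2})\le m/4$ and $|W_{m/2}|=E^2M_j/\sqrt k\ge2kM_j$. Lemma 4.2 supplies $X_{j+1}$, $H_j$ and $V_j$, and no point of $X_{j+1}$ has been touched.

The other conditions of Definition 4.1 also hold. Every $x\in X_{j+1}$ lies in all the blocks $W_l$, so $u(x,c)\le E^2\rho(c)$ for $c\in T_j$. Furthermore,
$$|T_j|\le mE^2/4\le\sqrt N/2\le M_j/2.$$

The adversary can continue for $mJE^2/8$ comparisons. If the algorithm stops sooner, the remaining phases are completed with no marks. Every choice of $x\in X_J$ then gives a scenario consistent with all the answers. Since $|X_J|\ge2$, Lemma 4.1 shows that the algorithm errs on an admissible query. Finally, $mJE^2/8=\Omega(D^2\log n)$ by (4.1). ∎

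*Remark.* The adversary reveals $F$ itself. So the theorem also holds for algorithms that may ask for numerical distances.

For query-centered algorithms a single query is hard. The *base scenario* has target $0$ and no marked points, and all its sets $X_j,H_j,V_j$ are intervals starting at $0$. Its query $q_0$ has $F(a)=a+1$.

**Lemma 4.3.** *(Certificates are long) Let $T\subseteq\{0,\dots,N-1\}$ have at most $m^2JE^2/16$ points. Then some admissible query orders $T$ and its twins exactly as $q_0$ does, but has a nearest neighbor different from $0$.*

*Proof.* Consider the blocks $[E^2\rho/2,\,E^2\rho)$ for all bands $j$ and all $\rho\in\mathcal R_j$. They are disjoint, and there are at least $mJ/2$ of them. So one of them, $W$, contains at most $mE^2/8$ points of $T$. Fix the corresponding $j$ and $\rho$.

Let $T_j=T\cap[0,E^2\rho)$, and give all its points radius $\rho$. Then $\mu(W)\le m/4$ and $|W|\ge2kM_j$. Lemma 4.2 supplies $X_{j+1}$, $H_j$ and $V_j$ inside $W$.

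Keep $X_j$ and the earlier bands as in the base scenario. Choose the later bands arbitrarily, with no marks, and choose any target $x\in X_J$. Then $x\in W$, so $x\ne0$ and $u(x,c)\le E^2\rho$ for $c\in T_j$. Since $N$ is large, (4.1) gives
$$|T_j|\le N^{2/5}\log^2N/16\le\sqrt N/2\le M_j/2.$$
Thus we have a scenario.

All points of $T_j$ have $F=E\rho$, so the offsets order them numerically. The block $[0,E^2\rho)$ is an initial segment of the list defining $\mathrm{pos}$. Every $a\ge E^2\rho$ has $u(x,a)=u(0,a)$, and hence $F(a)=a+1>E\rho$. The order on $T$ and its twins is therefore unchanged. ∎

**Theorem 4.2.** *(Query-centered search) Let $D$ be sufficiently large and $n\ge D^5$. Every query-centered algorithm, deterministic or randomized, that never errs on an admissible query to $S$ makes $\Omega(D^2\log D\log n)$ comparisons on $q_0$.*

*Proof.* Suppose that a run on $q_0$ touches at most $m^2JE^2/16$ points. With the same random choices, the algorithm receives the same answers on the query from Lemma 4.3. It then wrongly returns $0$. By (4.1), $m^2JE^2=\Omega(D^2\log D\log n)$. ∎

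## 5 Small World Design

Greedy routing in a directed graph on $S$ moves to the out-neighbor closest to $q$. It stops when no out-neighbor is closer than the current point. The visibility graph of [9] makes greedy routing exact with out-degree $O(D^4\log n)$.

**Theorem 5.1.** *(Degree of greedy routing) For every dataset with an admissible query, there is a graph of out-degree $O(D^2\log D\log n)$ on which greedy routing reaches the nearest neighbor of every admissible query, from every start, in at most $\log n$ moves. For sufficiently large $D$ and $n\ge D^5$, some dataset requires maximum out-degree $\Omega(D^2\log D\log n)$, however many moves are allowed.*

*Proof.* If $n\le8D^2$, use the complete graph. Otherwise take the scales of Section 3 with $s=1$.

For each $y\in S$ and each scale $\rho$, consider the balls $B(z,\rho)$, $z\in A_\rho$, that are contained in $B(y,8D^2\rho)$. By Lemma 3.1 there are at most $K$ of them. By averaging, any subfamily has a point lying in at least a $1/(8D^2)$ fraction of its balls. Choosing such points repeatedly hits all the balls with $O(D^2\log K)$ points. Link $y$ to these points.

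Suppose that the current point $y$ satisfies (3.3) at scale $\rho$. By (3.4), $B(a_\rho(x^*),\rho)$ is one of the balls that were hit. So the best point among $y$ and its out-neighbors has rank less than $2D\rho$ from $q$. As in Theorem 3.2, it satisfies (3.3) at scale $\rho/2$, and for $\rho=1$ it is $x^*$. Every start satisfies (3.3) at scale $\rho_0$, which proves the upper bound.

For the lower bound, use the dataset of Section 4. Let $T$ consist of $0$ and its out-neighbors, with twins replaced by their originals. If $|T|\le m^2JE^2/16$, then on the query from Lemma 4.3 a route started at $0$ stops there, although $0$ is not the nearest neighbor. ∎

This graph can be built in polynomial time. We do not obtain the near-linear construction time of [9] for it.

## 6 Directions for Further Work

Our structure has size $O(n)$ and query time $O(D^2\log n)$ simultaneously when $\log n\ge D^2\log^2D$. Is this possible for all $D$? Can deterministic preprocessing be reduced to $O(D^2n\log n)$, the cost of $n$ queries? The exact query complexity for $n<D^5$ remains open, as does a near-linear construction of the graph in Theorem 5.1. Finally, our structure is static, and the question from [9] about insertions and deletions is not addressed here.
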